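# GuidePress: Provably Near-Optimal Dynamic Model Compression without Additive Errors

Claude

*Autonomous unpublished manuscript*

## Abstract

Dynamic compression assigns a separate compression level to each layer of a network, subject to a global budget. Layer errors are known to interact, yet existing optimality guarantees cover only additive errors or surrogates of the loss. We give an approximation scheme for the true loss. Consider any network of $n$ Lipschitz layers, each available in $m$ levels with arbitrary costs, and let $W$ be the sum of the worst-case layer sensitivities. Our algorithm, GuidePress, returns a profile that respects the budget and whose loss is within $\varepsilon W$ of the global optimum. It uses $m^{O(1/\varepsilon^2)}$ forward passes, a number that depends on neither depth nor width. We prove a matching lower bound for every vector of sensitivities. For smooth residual networks, we show that the complexity drops to $m^{\Theta(1/\varepsilon)}$. Access to activations is essential: every method that sees only fitness values, including EvoPress, needs exponentially many evaluations in $n$ in the worst case, already for constant $\varepsilon$.

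## 1. Introduction

Large networks are commonly compressed by quantization, sparsification or the removal of whole blocks. Since layers tolerate these operations to different degrees, it pays to choose the level per layer. With $n$ layers and $m$ levels there are $m^n$ such *profiles*, and evaluating one costs a forward pass.

The usual approach scores each layer in isolation and minimizes the sum of the scores. Sieberling et al. (2025) showed that this can be badly misleading: in Llama-3-8B, dropping additional blocks can repair much of the damage done by dropping the first ones. Their method, EvoPress, therefore runs an evolutionary search on the end-to-end loss. They prove that it selects $r$ out of $n$ blocks optimally in $O(r(n-r)/\lambda)$ expected generations of $\lambda=O(n/\log n)$ offspring. However, the proof assumes a linear fitness function, which is the assumption that their experiment refutes. The question behind their work remains: *how many forward passes does it take to find a near-optimal profile when layer errors interact?*

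**Contribution.** We determine this worst-case complexity up to the constant in the exponent. We assume only that the layers and the loss are Lipschitz and that changing a level has a bounded effect on the layer's output. The fitness may be non-monotone, have interactions of every order, and have many local optima.

*Table 1. Worst-case number of passes needed for excess loss $\varepsilon W$. In the last row, the excess loss is $\varepsilon$ and the constants depend on the smoothness.*

| The search may use | Passes | Theorems |
|---|---|---|
| Fitness values only | $e^{\Omega(n)}$, for $m=2$ and $\varepsilon=1/6$ | 3.4 |
| Activations of compressed models | $m^{O(\log^3 n/\varepsilon^2)}$ | 3.5 |
| Layers applied to arbitrary inputs | $m^{\Theta(\min\{n,\,1/\varepsilon^2\})}$ | 3.1, 3.2 |
| The same with gradients, for smooth residual networks | $m^{\Theta(\min\{n,\,1/\varepsilon\})}$ | 3.3 |

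The algorithm samples a few layers and guesses their levels in an optimal profile. Amplifying the effect of those levels gives an artificial network, the *guide*, whose activations stay close to those of the optimum. A small population of real compressed models is then grown layer by layer and selected for closeness to the guide. These models need not agree with the optimum on the unsampled layers, but one of them nearly reproduces its output and its cost.

## 2. Related Work

**Non-Uniform Compression.** OWL (Yin et al., 2024) allocates sparsity from per-layer scores, and SPDY (Frantar & Alistarh, 2022) optimizes additive scores by dynamic programming. Malinovskii et al. (2024) justify additivity for small quantization noise. Deng et al. (2023) and Yoshida & Ichikawa (2026) model interactions by quadratic surrogates. Helcig & Alistarh (2026) optimize the end-to-end loss through a continuous relaxation. To our knowledge, no earlier method is guaranteed to approach the global optimum of the true loss on general Lipschitz networks with subexponentially many passes.

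**Sampling.** Guessing the optimum on a random sample is the exhaustive sampling method of Arora et al. (1999). See also Mathieu & Schudy (2008) and Barman (2015). Those works treat low-degree or bilinear objectives, whereas ours is an arbitrarily deep nonlinear composition. Replacing a sum by a few amplified terms is Maurey's argument (Pisier, 1981). It was applied layer by layer to covering numbers of networks by Bartlett et al. (2017), and a similar device underlies the randomized product formulas of Campbell (2019). Such arguments produce a sparse surrogate. Our task also requires turning the surrogate back into an admissible profile within the budget.

**Control and Evolutionary Search.** Steering a system toward an auxiliary trajectory is the "control with a guide" of Krasovskii & Subbotin (1988), which also has stochastic versions (Averboukh, 2016). Lybrand & Saab (2021) quantize weights by greedily tracking the uncompressed activations. McEneaney (2007) avoids the curse of dimensionality for switched linear-quadratic control. Keeping one survivor per cell is borrowed from MAP-Elites (Mouret & Clune, 2015).

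## 3. Method

**Level Database.** The network consists of $n$ units, each available in $m\ge2$ levels. Unit $i$ at level $a$ is a map $\Phi_i^a:\mathcal H_{i-1}\to\mathcal H_i$ between real Hilbert spaces, and it has a cost $c_i(a)\in\mathbb R$. A point of $\mathcal H_i$ holds all activations on the calibration data that later units need. Given the input $h_0$, a profile $x\in[m]^n$ defines a *stitched model* by

$$h_0(x)=h_0,\qquad h_i(x)=\Phi_i^{x_i}(h_{i-1}(x)),\qquad c(x)=\sum_i c_i(x_i).$$

We use the same notation for prefixes of profiles. A profile is *feasible* if $c(x)\le C$, and we assume that a feasible profile exists.

**Fitness Environment.** We minimize $f(x)=\ell(h_n(x))$ over feasible profiles and write $\mathrm{OPT}$ for the minimum. The assumptions are:

- **(A1)** All maps $\Phi_i^a$ and the loss $\ell$ are 1-Lipschitz.
- **(A2)** For known numbers $w_i$, we have $\|\Phi_i^a(h)-\Phi_i^b(h)\|\le w_i$ for all $a,b,h$.

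The constant 1 is only a normalization. Suppose that the levels of unit $i$ are $\Lambda_i$-Lipschitz and differ by at most $b_i$, and that $\ell$ is $\Lambda_{n+1}$-Lipschitz. Multiplying the norm of $\mathcal H_i$ by $\prod_{j>i}\Lambda_j$ gives (A1) and (A2) with $w_i=b_i\prod_{j>i}\Lambda_j$. It also suffices that the assumptions hold on closed convex sets containing the activations of all stitched models. In that case we precede each map by the projection onto its set.

Changing the level of unit $i$ changes $f$ by at most $w_i$, so we call $w_i$ its *sensitivity*. Let $W=\sum_iw_i$, and let $\sigma_k$ be the sum of all but the $k$ largest sensitivities. One *forward pass* pays for one call to each unit and one call to $\ell$, at levels and inputs of our choice.

**Algorithm.** Fix an integer $k\ge1$ and put $\sigma=\sigma_k$ and $\Delta=\sigma/k$. The $\min\{n,2k\}$ most sensitive units are *heavy*. Any other unit is *free* if $w_i>0$, and is otherwise fixed at its cheapest level. The units ranked $k+1,\dots,2k$ have total sensitivity at most $\sigma$, so

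$$w_i\le\Delta\ \text{ for every free } i,\qquad \sum_{i\text{ free}}w_i\le\sigma. \tag{1}$$

A trial puts each free unit into a sample $S$ independently with probability $p_i=w_i/\Delta$. A *guess* $g$ assigns levels to the heavy units and to $S$. For each guess, we fix the heavy units at their guessed levels and perform four steps.

*Normalization.* We discard $g$ if the fixed levels have no feasible completion. Otherwise we shift the costs so that each fixed level, and the cheapest level of each free unit, costs 0. We then scale them so that the budget is 1. A remaining budget of zero is first replaced by a positive number below all positive costs. None of this changes which completions are feasible.

*Guide.* Let $z_0=h_0$. A fixed unit acts on $z_{i-1}$ at its fixed level. For a free unit, using level 1 as an arbitrary reference, set

$$z_i=\Phi_i^1(z_{i-1})+\frac{\mathbf 1[i\in S]}{p_i}\Big(\Phi_i^{g_i}(z_{i-1})-\Phi_i^1(z_{i-1})\Big). \tag{2}$$

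The value $g_i$ is needed only if $i\in S$.

*Selection.* Let $J=k$. The population has one cell for each $t\in\mathcal T=\{0,1/J,2/J,\dots,4\}$. In cell $t$, a prefix $y$ of length $i$ receives the score

$$s_i(y,t)=\|h_i(y)-z_i\|^2+\sigma^2\,(c(y)-t)^2. \tag{3}$$

Lower scores win, and ties are broken by a fixed rule.

*Repair.* If a complete profile $y$ exceeds the budget, we reset its free units to levels of cost 0, in decreasing order of $c_i(y_i)/w_i$, until it is feasible.

```
Algorithm 1: One trial of GuidePress

Initialization: sample S; if |S| >= 4k, return the cheapest profile.
for every guess g that is not discarded:
    normalize the costs;  population <- {empty prefix}
    for i = 1, ..., n:
        Guide:      compute z_i.
        Offspring:  extend every member by every level of unit i
                    (by its fixed level only, if unit i is fixed).
        Selection:  for every cell t, keep the offspring y
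                    with the lowest score s_i(y, t).
    Repair: repair every survivor and evaluate its fitness.
return the evaluated profile with the lowest loss.
```

**Design Considerations.** The guide is generally not a stitched model, because (2) extrapolates beyond the database. The extrapolation makes each of its steps unbiased. Sampling errors then add in their squares, even across nonlinear layers.

The cells are needed because we do not know how an optimal profile distributes its budget over the depth. The analysis follows a randomly rounded version of its running cost, so the number of cells does not have to grow with $n$.

**Convergence.** Our main result is the following.

**Theorem 3.1.** *Assume (A1) and (A2), and let $k\ge1$ and $0<\delta\le 1/2$. With probability at least $1-\delta$, the best of $\lceil8\ln(1/\delta)\rceil$ independent trials is a feasible profile $\hat x$ with*

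$$f(\hat x)\le \mathrm{OPT}+\frac{10\,\sigma_k}{\sqrt k}.$$

*Each trial uses at most $9k\,m^{6k}$ forward passes. In particular, for $0<\varepsilon\le1$, excess loss $\varepsilon W$ is achieved with $m^{O(1/\varepsilon^2)}\log(1/\delta)$ forward passes.*

The quantity $\sigma_k/\sqrt k$ is the correct one for every vector of sensitivities.

**Theorem 3.2.** *Fix $m\ge2$, $k\ge1$ and any $w_1,\dots,w_n\ge0$ with $\sigma_k>0$. Consider a randomized algorithm that knows all units completely and makes at most $T$ calls to $\ell$. There is an instance satisfying (A1) and (A2) on which its probability of achieving excess loss below $\sigma_k/(12\sqrt k)$ is at most $(T+1)\,m^{-k/4}$.*

Smoothness improves the exponent. For $L\ge1$, call a network *$L$-smooth residual* if all spaces coincide and $\Phi_i^a(h)=h+F_i^a(h)/n$, where $F_i^a$, $DF_i^a$ and $\nabla\ell$ are bounded in norm by $L$, and $DF_i^a$ and $\nabla \ell$ are $L$-Lipschitz. In this setting, a pass may also compute vector-Jacobian products and $\nabla\ell$.

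**Theorem 3.3.** *For $L$-smooth residual networks, $m^{O(k)}\log(1/\delta)$ passes suffice to find a feasible profile with excess loss at most $C_L/k$, with probability at least $1-\delta$. Here $C_L$ depends only on $L$. Conversely, let $n\ge2k$. For every algorithm using at most $T$ passes, there is a 1-smooth residual network on which it achieves excess loss below $1/(4608k)$ with probability at most $(T+1)\,m^{-k/4}$.*

No choice of mutation, crossover or selection gives such guarantees if only fitness values are observed.

**Theorem 3.4.** *Let $n$ be even, and consider a randomized algorithm that accesses the network only through at most $T$ values $f(x)$, at feasible or infeasible profiles. There is a block-dropping instance of width two, satisfying (A1) and (A2) with $\mathrm{OPT}=0$, on which it finds a feasible profile of loss at most $W/6$ with probability at most $(T+1)\,e^{-n/32}$.*

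Merely observing activations already removes the exponential barrier.

**Theorem 3.5.** *Assume (A1) and (A2), $n\ge2$ and $0<\varepsilon\le1$. A deterministic algorithm that only runs stitched models, and reads their activations and loss, finds a feasible profile with excess loss at most $\varepsilon W$ in $m^{O(\log^3n/\varepsilon^2)}$ forward passes.*

**Discussion.** The proofs are in Appendices A–D. To obtain the lower bound in the third row of Table 1, apply Theorem 3.2 with equal sensitivities and $k=\lfloor\min\{n/2,\,1/(600\varepsilon^2)\}\rfloor$, for small $\varepsilon$ and large $n$. That theorem treats the loss as a black box. Under a standard complexity assumption, exponential dependence on $1/\varepsilon^2$ remains necessary when all weights are known (Proposition C.1).

## 4. Applications

### 4.1. Application 1: Depth Pruning

Each attention or MLP module is a unit with two levels, $h\mapsto h+F_i(h)$ and $h\mapsto h$. In a pre-norm transformer, the normalization, with its usual positive stabilizer, is Lipschitz and has bounded range. Hence $F_i$ is bounded and Lipschitz on a fixed calibration set, and Theorem 3.1 applies with $m=2$.

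### 4.2. Application 2: Sparsity and Quantization

Each weight matrix is a unit that multiplies one component of the state by its compressed version $A_i^a$ and carries the other components along. If this component lies in a ball of radius $R_i$, we may take $b_i=R_i\max_{a,b}\|A_i^a-A_i^b\|_{\mathrm{op}}$. Since costs are arbitrary, matrices may differ in size, and one database may mix several types of compression.

### 4.3. Application 3: KL-Divergence as Fitness

EvoPress minimizes the KL-divergence from the uncompressed model, averaged over tokens. Write it as a function $\varphi\ge0$ of the logits, whose norm we take to be the root mean square over tokens of the Euclidean norm. The softmax Hessian has norm at most $1/2$, so $\nabla\varphi$ is $\frac12$-Lipschitz. This gives $0\le\varphi(u-2\nabla\varphi(u))\le\varphi(u)-\|\nabla\varphi(u)\|^2$. Thus $\ell=2\sqrt\varphi$ is 1-Lipschitz, and Theorem 3.1 yields

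$$\sqrt{\mathrm{KL}(\hat x)}\le\min_{x\text{ feasible}}\sqrt{\mathrm{KL}(x)}+\frac{5\sigma_k}{\sqrt k}.$$

## 5. Conclusion

Dynamic compression admits an approximation scheme with no assumption on how layer errors combine. The required number of forward passes is independent of depth and width, provided that the search can use the internal structure of the network.

These are worst-case results, and we report no experiments. The guarantee is additive, and Lipschitz estimates for current language models can make $W$ far larger than the errors seen in practice. Our constants are also too large for a literal implementation. By Theorem 3.2, a substantially better guarantee must use more than (A1) and (A2). We leave open whether the bound of Theorem 3.5 can be made polynomial in $n$.

## Impact Statement

This work is theoretical. We foresee no consequences beyond those of research on efficient inference in general.

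## References

- Arora, S., Karger, D., and Karpinski, M. Polynomial time approximation schemes for dense instances of NP-hard problems. *JCSS*, 1999.
- Averboukh, Y. Approximate solutions of continuous-time stochastic games. *SIAM J. Control Optim.*, 2016.
- Barman, S. Approximating Nash equilibria and dense bipartite subgraphs via an approximate version of Carathéodory's theorem. *STOC*, 2015.
- Bartlett, P., Foster, D., and Telgarsky, M. Spectrally-normalized margin bounds for neural networks. *NeurIPS*, 2017.
- Campbell, E. Random compiler for fast Hamiltonian simulation. *Phys. Rev. Lett.*, 2019.
- Deng, Z., et al. Mixed-precision quantization with cross-layer dependencies. arXiv:2307.05657, 2023.
- Dinur, I. Mildly exponential reduction from gap 3SAT to polynomial-gap label-cover. *ECCC*, 2016.
- Frantar, E. and Alistarh, D. SPDY: Accurate pruning with speedup guarantees. *ICML*, 2022.
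- Helcig, M. and Alistarh, D. Model compression with exact budget constraints via Riemannian manifolds. arXiv:2605.00649, 2026.
- Hoeffding, W. Probability inequalities for sums of bounded random variables. *JASA*, 1963.
- Krasovskii, N. and Subbotin, A. *Game-Theoretical Control Problems*. Springer, 1988.
- Lybrand, E. and Saab, R. A greedy algorithm for quantizing neural networks. *JMLR*, 2021.
- Malinovskii, V., et al. Pushing the limits of large language model quantization via the linearity theorem. arXiv:2411.17525, 2024.
- Manurangsi, P. and Raghavendra, P. A birthday repetition theorem and complexity of approximating dense CSPs. *ICALP*, 2017.
- Mathieu, C. and Schudy, W. Yet another algorithm for dense max cut: go greedy. *SODA*, 2008.
- McEneaney, W. A curse-of-dimensionality-free numerical method for solution of certain HJB PDEs. *SIAM J. Control Optim.*, 2007.
- Mouret, J.-B. and Clune, J. Illuminating search spaces by mapping elites. arXiv:1504.04909, 2015.
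- Pisier, G. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, 1981.
- Sieberling, O., Kuznedelev, D., Kurtic, E., and Alistarh, D. EvoPress: Accurate dynamic model compression via evolutionary search. *ICML*, 2025. arXiv:2410.14649.
- Yin, L., et al. Outlier weighed layerwise sparsity (OWL): A missing secret sauce for pruning LLMs to high sparsity. *ICML*, 2024.
- Yoshida, A. and Ichikawa, Y. Beyond scalar sensitivity: Activation-aware mixed-precision LLM quantization with cross-layer refinement. arXiv:2609.25916, 2026.

## A. Convergence Proof of GuidePress

If there are no free units, the enumeration of guesses finds an optimum, so assume that there are some. Fix an optimal profile $x^*$. We may assume that it agrees with the algorithm on the non-heavy units with $w_i=0$.

We study the *correct guess*, which agrees with $x^*$ on the heavy units and on $S$. This guess is never discarded. We define its run for every $S$ and account for the event $|S|\ge4k$ at the end.

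### A.1. A Warm-Up Argument without a Budget

Let $\mathcal F_i$ record $S\cap[i]$, together with the independent roundings $r_1,\dots,r_i$ introduced in Section A.2. For the correct guess, $z_i$ and the population after unit $i$ are $\mathcal F_i$-measurable.

**Lemma A.1.** *For every $\mathcal F_{i-1}$-measurable point $u\in\mathcal H_{i-1}$,*

$$\mathbb E\big[\|\Phi_i^{x_i^*}(u)-z_i\|^2\mid\mathcal F_{i-1}\big]\le\|u-z_{i-1}\|^2+w_i\Delta\cdot\mathbf 1[i\text{ is free}].$$

*Proof.* For a fixed unit, this is (A1). For a free unit, (2) shows that $z_i$ has conditional mean $\Phi_i^{x_i^*}(z_{i-1})$. By (A2), its conditional variance is at most $(1/p_i-1)w_i^2\le w_i\Delta$. The left-hand side equals this variance plus $\|\Phi_i^{x^*_i}(u)-\Phi_i^{x^*_i}(z_{i-1})\|^2$, and (A1) bounds the latter term. ∎

Taking $u=h_{i-1}(x^*)$ and summing with (1) gives

$$\mathbb E\|h_n(x^*)-z_n\|^2\le\sigma\Delta=\sigma^2/k. \tag{4}$$

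Suppose for the moment that there is no budget. Build a single profile $y$ by always choosing the level that lands closest to $z_i$. This choice is at least as close as the level $x_i^*$ would be. Lemma A.1 with $u=h_{i-1}(y)$ therefore gives $\mathbb E\|h_n(y)-z_n\|^2\le\sigma^2/k$. Together with (4), we obtain $\mathbb E f(y)\le\mathrm{OPT}+2\sigma/\sqrt k$.

This profile may cost much more than $x^*$. The main argument tracks the cost as an additional coordinate.

### A.2. The Main Argument

We first bound the effect of the repair step. Costs are normalized throughout.

**Lemma A.2.** *Suppose that changing the level of a free unit $i$ changes $f$ by at most $w_i$, and let $V=\sum_{i\text{ free}}w_i$. The repaired version $\hat y$ of a profile $y$ satisfies*

$$f(\hat y)\le f(y)+V\,(c(y)-1)_++\max_{i\text{ free}}w_i.$$

*Proof.* Assume $c(y)>1$, since otherwise nothing changes. Let $I$ consist of all reset units except the last. Their total cost $c_I$ in $y$ is less than $c(y)-1$. They have the largest ratios of cost to sensitivity, so

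$$\sum_{i\in I}w_i\le V\,\frac{c_I}{c(y)}\le V(c(y)-1).$$

The last reset unit contributes at most the largest free sensitivity. ∎

**Proof of Theorem 3.1.** Let $\gamma_i=c_i(x_i^*)\ge0$, so that $\sum_i\gamma_i\le1$. For the analysis only, round each $\gamma_i$ independently to one of the two adjacent multiples of $1/J$, such that the result $r_i$ has mean $\gamma_i$. If $\alpha$ is the fractional part of $J\gamma_i$, then

$$\operatorname{Var}r_i=\alpha(1-\alpha)/J^2\le\gamma_i/J.$$

Put $t_i=r_1+\dots+r_i$. This sequence is nondecreasing, and Chebyshev's inequality gives

$$\mathbb E(t_n-c(x^*))^2\le 1/J,\qquad \mathbb P[t_n>4]\le1/9. \tag{5}$$

We define prefixes $y^{(0)},\dots,y^{(n)}$, starting from the empty one. Let $\tilde y^{(i)}$ be $y^{(i-1)}$ extended by $x_i^*$. If $t_i\le4$, let $y^{(i)}$ be the survivor in cell $t_i$ after unit $i$. Otherwise let $y^{(i)}=\tilde y^{(i)}$. Each $y^{(i)}$ is $\mathcal F_i$-measurable, although it need not extend $y^{(i-1)}$. We claim that

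$$s_i(y^{(i)},t_i)\le s_i(\tilde y^{(i)},t_i). \tag{6}$$

For $t_i>4$ this is an equality. For $t_i\le4$ we also have $t_{i-1}\le4$, so $y^{(i-1)}$ belongs to the population. Hence $\tilde y^{(i)}$ is one of the offspring competing for cell $t_i$, which proves (6).

Next, $c(\tilde y^{(i)})-t_i=\big(c(y^{(i-1)})-t_{i-1}\big)+(\gamma_i-r_i)$, and the last term has conditional mean zero. Combining this with (6) and Lemma A.1 gives

$$\mathbb E\big[s_i(y^{(i)},t_i)\mid\mathcal F_{i-1}\big]\le s_{i-1}(y^{(i-1)},t_{i-1})+w_i\Delta\cdot\mathbf 1[i\text{ is free}]+\frac{\sigma^2\gamma_i}{k}.$$

The initial score is zero. Writing $y=y^{(n)}$ and summing over $i$, we get $\mathbb E\,s_n(y,t_n)\le2\sigma^2/k$. By (4) and (5), also $\mathbb E\,s_n(x^*,t_n)\le2\sigma^2/k$.

Let $\hat y$ be the repaired version of $y$. Lemma A.2, (1) and $c(x^*)\le1$ imply

$$\begin{aligned}f(\hat y)-\mathrm{OPT}&\le\|h_n(y)-h_n(x^*)\|+\sigma|c(y)-c(x^*)|+\Delta\\&\le\sqrt{2s_n(y,t_n)}+\sqrt{2s_n(x^*,t_n)}+\Delta .\end{aligned}$$

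The second line uses the triangle inequality through $z_n$ and $t_n$. By Jensen's inequality, the expectation is at most $4\sigma/\sqrt k+\sigma/k\le5\sigma/\sqrt k$. Since $\hat y$ is feasible, the left-hand side is nonnegative. By Markov's inequality, it exceeds $10\sigma/\sqrt k$ with probability at most $1/2$.

We have $\mathbb E|S|\le k$ by (1), so $\mathbb P[|S|\ge4k]\le1/4$. If $|S|<4k$ and $t_n\le4$, the trial evaluates $\hat y$. A trial thus succeeds with probability at least $1-\frac12-\frac14-\frac19>\frac18$, and repetition gives the stated confidence.

Finally, a trial has at most $m^{6k-1}$ guesses. Activations are stored with the population members. Each guess therefore needs 2 passes for the guide, at most $(4k+1)m$ for the offspring, and at most $4k+1$ for the final evaluations. These sum to at most $9km$. ∎

## B. Smooth Residual Networks

We prove the upper bound in Theorem 3.3. Following the guide at distance $k^{-1/2}$ can cost $k^{-1/2}$ in loss, through the first-order term. We cancel this term by giving the guide an approximate costate, as in Pontryagin's maximum principle. The costate is propagated *forward*, so that the selection never depends on future samples.

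In this section, constants in $O(\cdot)$ depend only on $L$. If $n\le k$, we enumerate all profiles, so assume $n>k$.

### B.1. The Modified Algorithm

All units are free, and the repair step uses the equal sensitivities $2L^2e^L/n$. Draw three independent samples $S,S',S''$, each containing every unit independently with probability $k/n$. Abandon the trial if their union has at least $12k$ units. Otherwise, enumerate all guesses $g$ on the union.

Put $\theta_i=\mathbf 1[i\in S]/k$ and define $\theta_i',\theta_i''$ likewise. These variables have mean $1/n$ and variance at most $1/(kn)$. Writing $F_i=F_i^{g_i}$, compute

$$\begin{aligned}
z_0'&=h_0,& z_i'&=z_{i-1}'+\theta_i'F_i(z'_{i-1}),\\
q_n'&=\nabla\ell(z_n'),& q_{i-1}'&=q_i'+\theta_i''\,DF_i(z'_{i-1})^{\top}q_i',\\
z_0&=h_0,& z_i&=z_{i-1}+\theta_iF_i(z_{i-1}),\\
q_0&=q_0',& q_i&=q_{i-1}-\theta_i\,DF_i(z_{i-1})^{\top}q_{i-1}.
\end{aligned}$$

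Run the selection with $J=k^2$, with $K_i=2L^2e^L(1+4L^2/n)^{n-i}$, and with the score

$$s_i(y,t)=\langle q_i,h_i(y)-z_i\rangle+K_i\|h_i(y)-z_i\|^2+k\,(c(y)-t)^2.$$

A trial uses $O(k^2m^{12k})$ passes.

### B.2. Analysis

Consider the correct guess, so that we may take $F_i=F_i^{x_i^*}$ for every $i$. Write $h_i=h_i(x^*)$, and define the true costate by

$$\pi_n=\nabla\ell(h_n),\qquad \pi_{i-1}=\pi_i+DF_i(h_{i-1})^\top\pi_i/n.$$

Then $\|\pi_i\|\le R:=Le^L$.

**Lemma B.1.** *Uniformly in $i$, we have $\mathbb E\|z_i-h_i\|^2=O(1/k)$ and $\mathbb E\|q_i-\pi_i\|^2=O(1/k)$. Moreover, $\mathbb E\,\ell(z_n)\le\mathrm{OPT}+O(1/k)$.*

*Proof.* Consider a recursion $e_i=e_{i-1}+\theta_iA_i-B_i/n$, in which $\theta_i$ is independent of the past and $A_i$ is determined by it. Suppose that $B_i$ is deterministic, that $\|B_i\|=O(1)$, and that $\|A_i-B_i\|=O(\|e_{i-1}\|+d_i)$ for some $d_i\ge0$ determined by the past. Then

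$$\begin{aligned}\mathbb E[\|e_i\|^2\mid\text{past}]&=\|e_{i-1}+(A_i-B_i)/n\|^2+\operatorname{Var}(\theta_i)\|A_i\|^2\\&\le\big(1+O(1/n)\big)\|e_{i-1}\|^2+O\big(d_i^2/n+1/(kn)\big).\end{aligned}$$

If $\mathbb E\|e_0\|^2$ and all $\mathbb E d_i^2$ are $O(1/k)$, iterating gives $\mathbb E\|e_i\|^2=O(1/k)$ for all $i$. We apply this in three steps.

1. Apply it to $z-h$ and to $z'-h$, with $d_i=0$.
2. Apply it to $q'-\pi$ in reversed time, with $S'$ included in the past and $d_i=\|z'_{i-1}-h_{i-1}\|$. The initial error is at most $L\|z_n'-h_n\|$.
3. Apply it to $q-\pi$, with $S'$ and $S''$ included in the past and $d_i=\|z_{i-1}-h_{i-1}\|+1/n$. The initial error is controlled by step 2.

Steps 2 and 3 use $\|DF_i(z)^\top q-DF_i(h)^\top\pi_i\|\le L\|q-\pi_i\|+LR\|z-h\|$. Step 3 also uses $\|\pi_i-\pi_{i-1}\|\le LR/n$.

For the last claim, Taylor's theorem and the definition of $\pi_{i-1}$ give

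$$\mathbb E\langle\pi_i,z_i-h_i\rangle\le\mathbb E\langle\pi_{i-1},z_{i-1}-h_{i-1}\rangle+\frac{RL}{2n}\,\mathbb E\|z_{i-1}-h_{i-1}\|^2.$$

Hence $\mathbb E\langle\pi_n,z_n-h_n\rangle\le O(1/k)$. Now use $\ell(z_n)\le\ell(h_n)+\langle\pi_n,z_n-h_n\rangle+\frac L2\|z_n-h_n\|^2$. ∎

**Proof of the upper bound in Theorem 3.3.** Define $t_i$, $y^{(i)}$ and $\tilde y^{(i)}$ as in Section A.2, with $S'$ and $S''$ included in $\mathcal F_0$. Then (5) and (6) still hold. Fix $i$ and abbreviate

$$z=z_{i-1},\quad q=q_{i-1},\quad \xi=h_{i-1}(y^{(i-1)})-z,\quad M=DF_i(z),\quad G=F_i(z+\xi)-F_i(z).$$

For $\xi^+=h_i(\tilde y^{(i)})-z_i$, we have

$$\xi^+=\xi+G/n-(\theta_i-1/n)F_i(z),\qquad q_i=q-M^\top q/n-(\theta_i-1/n)M^\top q.$$

Taking expectations conditionally on $\mathcal F_{i-1}$ gives

$$\mathbb E\|\xi^+\|^2\le(1+3L^2/n)\|\xi\|^2+\frac{L^2}{kn},$$

$$\mathbb E\langle q_i,\xi^+\rangle\le\langle q,\xi\rangle+\frac{\langle q,G-M\xi\rangle}{n}+\frac{L^2\|q\|\|\xi\|}{n^2}+\frac{L^2\|q\|}{kn}.$$

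The remainder satisfies $\|G-M\xi\|\le\min\{\frac L2\|\xi\|^2,\,2L\|\xi\|\}$. Splitting $q=\pi_{i-1}+(q-\pi_{i-1})$ therefore yields

$$\langle q,G-M\xi\rangle\le(RL/2+L)\|\xi\|^2+L\|q-\pi_{i-1}\|^2.$$

Also, $\|q\|\|\xi\|/n\le\frac12\|\xi\|^2+\frac1{2n^2}\|q\|^2$. In the expected score of $\tilde y^{(i)}$, the total coefficient of $\|\xi\|^2$ is thus at most

$$K_i\Big(1+\frac{3L^2}n\Big)+\frac{RL/2+L+L^2/2}{n}\le K_i\Big(1+\frac{4L^2}{n}\Big)=K_{i-1}.$$

By Lemma B.1, the remaining error terms have expectation $O(1/(kn))$. The cost term grows in expectation by at most $k\gamma_i/J=\gamma_i/k$. Using (6) and summing, we obtain $\mathbb E\,s_n(y,t_n)\le O(1/k)$ for $y=y^{(n)}$.

Now let $\xi=h_n(y)-z_n$. Smoothness of $\ell$ and $K_n\ge(L+1)/2$ give

$$f(y)\le\ell(z_n)+\langle q_n,\xi\rangle+K_n\|\xi\|^2+\tfrac12\|q_n-\nabla\ell(z_n)\|^2.$$

By Lemma A.2, the repair adds at most $O(|c(y)-t_n|+|t_n-c(x^*)|+1/n)$. By the inequality of arithmetic and geometric means, this is at most

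$$k(c(y)-t_n)^2+O\big(1/k+|t_n-c(x^*)|\big).$$

Lemma B.1 gives $\mathbb E\|q_n-\nabla\ell(z_n)\|^2=O(1/k)$, and (5) gives $\mathbb E|t_n-c(x^*)|\le1/k$. Altogether,

$$\mathbb Ef(\hat y)\le\mathbb E\,\ell(z_n)+\mathbb E\,s_n(y,t_n)+O(1/k)\le\mathrm{OPT}+O(1/k).$$

The trial is abandoned with probability at most $1/4$. Markov's inequality and repetition finish the proof as in Section A.2. ∎

## C. Lower Bounds

### C.1. Arbitrary Sensitivities

**Proof of Theorem 3.2.** Let $\Delta=\sigma_k/k$. We first find $k$ disjoint groups of units, each of total sensitivity at least $\Delta/2$. If $k$ units have $w_i\ge\Delta/2$, we take singletons. Otherwise, every unit outside the top $k$ has $w_i<\Delta/2$. We fill groups with these units and close a group once it reaches $\Delta/2$. Each group uses less than $\Delta$ of the available total $k\Delta$, so we obtain $k$ groups. Choose $0\le v_i\le w_i$ that sum to exactly $\Delta/2$ in every group.

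All spaces are $\mathbb R^{km}$ with orthonormal basis $(e_{j,a})$. The input, the costs and the budget are zero. At level $a$, a unit $i$ of group $j$ adds $v_ie_{j,a}/\sqrt2$ to its input. All other units are the identity. These units satisfy (A1) and (A2).

For $u\in[m]^k$, setting each group $j$ to level $u_j$ produces the output

$$P_u=\frac{\Delta}{2\sqrt2}\sum_je_{j,u_j}.$$

If $u$ and $u'$ differ in $d$ positions, then $\|P_u-P_{u'}\|=\frac\Delta2\sqrt d$.

The binary entropy of $1/8$ is below $0.55$. A Hamming ball of radius $k/8$ in $[m]^k$ therefore has at most $2^{0.55k}m^{k/8}\le m^{3k/4}$ points. Greedy selection gives a set $U$ of at least $m^{k/4}$ words at pairwise distances above $k/8$. With $\rho=\sigma_k/(12\sqrt k)$, the closed balls of radius $\rho$ around the points $P_u$, $u\in U$, are disjoint.

Choose $u\in U$ uniformly and use the 1-Lipschitz loss $\ell_u(h)=\min\{\rho,\|h-P_u\|\}$. Then $\mathrm{OPT}=0$. Fix the algorithm's random choices, and run it with every call to $\ell$ answered by $\rho$. Its queries, and the output of the profile it returns, meet at most $T+1$ balls. For every other $u$, the true run is identical and ends with loss $\rho$. The success probability averaged over $u$ is thus at most $(T+1)/|U|$, and some $u$ does no better than the average. ∎

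**Proof of the lower bound in Theorem 3.3.** Use the same construction with $w_i=1/n$. Since $n\ge2k$, we have $\rho\ge1/(24\sqrt k)$. Replace the loss by

$$\ell_u(h)=-\frac{\rho^2}8\Big(1-\frac{\|h-P_u\|^2}{\rho^2}\Big)_+^2 .$$

Its gradient is continuous and has norm at most 1. Inside the ball, its Hessian has eigenvalues in $[-\frac12,1]$. The network is therefore 1-smooth residual. The loss and its gradient vanish outside the ball, while $\mathrm{OPT}=-\rho^2/8\le-1/(4608k)$. The same counting argument applies. ∎

### C.2. Fitness Values Only

**Proof of Theorem 3.4.** Choose $\tau\in\{-1,1\}^n$ uniformly subject to $\sum_i\tau_i=0$. The input is $0\in\mathbb R^2$. Block $i$ adds $(1,\tau_i)/n$ if it is kept and does nothing if it is dropped. At most $n/2$ blocks may be kept. From the final state $(\alpha,\beta)$, the network outputs

$$o(\alpha,\beta)=\max\{0,\ \alpha-3/4,\ \beta-1/4\}.$$

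The uncompressed model reaches $(1,0)$ and outputs $1/4$. The loss is the deviation $|o-1/4|$, so (A1) and (A2) hold with $W=\sqrt2$. Keeping exactly the blocks with $\tau_i=1$ reaches $(\frac12,\frac12)$, so $\mathrm{OPT}=0$.

For a fixed profile, Hoeffding's inequality for sampling without replacement (Hoeffding, 1963) gives $\mathbb P[\beta>1/4]\le e^{-n/32}$. If $\beta\le1/4$, the loss equals $|(\alpha-3/4)_+-1/4|$, which depends only on the number of kept blocks.

Fix the algorithm's random choices and answer all queries by this formula. This determines at most $T$ queries and one returned profile, independently of $\tau$. With probability at least $1-(T+1)e^{-n/32}$, all of them have $\beta\le1/4$. In that case the true run is identical, and a feasible returned profile has loss $1/4>W/6$. Averaging over $\tau$ completes the proof. ∎

This instance exhibits the non-monotonicity observed by Sieberling et al. If $4$ divides $n$, dropping half of the blocks with $\tau_i=-1$ gives loss $1/4$, and dropping the other half as well restores loss 0.

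### C.3. Known Weights

We use the randomized Gap-ETH (Dinur, 2016; Manurangsi & Raghavendra, 2017) in its bounded-occurrence form. It concerns 3-CNF formulas with $n$ variables, each occurring between 1 and $B$ times. It asserts that, for some constants $B$ and $\gamma>0$, no randomized $2^{o(n)}$-time algorithm distinguishes satisfiable formulas from those in which every assignment violates at least a $\gamma$ fraction of the clauses.

**Proposition C.1.** *Under this hypothesis, no algorithm achieves excess loss $\varepsilon W$ in time $2^{o(1/\varepsilon^2)}\mathrm{poly}(\text{input size})$ on explicitly given ReLU networks with $m=2$.*

*Proof.* Start at $0\in\mathbb R^n$ and let unit $i$ add either $0$ or $e_i/n$, so that $W=1$. Give the two literals of variable $i$ the values $n\langle h,e_i\rangle$ and $1-n\langle h,e_i\rangle$. Define

$$\ell(h)=\frac1{Bn\lceil\sqrt n\rceil}\sum_{\text{clauses}}\big(1-\text{sum of the values of its literals}\big)_+ .$$

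This function is $n^{-1/2}$-Lipschitz in each coordinate, and hence 1-Lipschitz. At the output of a profile, the sum counts the violated clauses. There are at least $n/3$ clauses, so $\mathrm{OPT}$ is either 0 or at least $\gamma/(3B\lceil\sqrt n\rceil)$. Accuracy $\varepsilon=\gamma/(4B\lceil\sqrt n\rceil)$ distinguishes the two cases. ∎

## D. Searching with Stitched Models Only

Here the guide is used only in the analysis, through a Maurey-type counting argument.

**Lemma D.1.** *Let $0<\eta\le1$ and $k=\lceil16/\eta^2\rceil$. Any set of outputs $h_n(x)$ with pairwise distances above $\eta W$ has at most $N=2m^{6k}$ elements.*

*Proof.* The proof of (4) uses neither optimality nor feasibility. For each profile $x$, the guide built from its levels thus ends within $\eta W/2$ of $h_n(x)$ with probability at least $3/4$. Also, $|S|<4k$ with probability at least $3/4$. Hence there is one sample $S$ with $|S|<4k$ for which at least half of the given outputs are within $\eta W/2$ of their guides. These outputs have distinct guides, and $S$ admits at most $m^{6k}$ guides. ∎

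**Proof of Theorem 3.5.** Let $d=\lceil\log_2n\rceil$ and $\eta=\varepsilon/d$. For an interval $I$ of units, write $W_I=\sum_{i\in I}w_i$. We define a procedure $\mathrm{Search}(I,h)$ that returns a list of assignments to $I$, together with their outputs on input $h$. For a single unit, it returns all $m$ levels. Otherwise it proceeds as follows.

1. Split $I$ into halves $I_1,I_2$ and call $\mathrm{Search}(I_1,h)$.
2. Call $\mathrm{Search}(I_2,h')$ on each returned output $h'$, and concatenate the assignments.
3. Scan the results in order of increasing cost. Keep a result if its output is farther than $\eta W_I$ from all outputs kept so far.

We claim that at recursion height $j$, every assignment $x$ to $I$ has a listed assignment of no greater cost whose output is within $j\eta W_I$ of that of $x$.

This is clear for a single unit. For the induction step, replace the first half of $x$ by its listed representative. By (A1), the final output moves by at most $(j-1)\eta W_{I_1}$. Next, replace the second half by its representative for the new intermediate activation. This moves the output by at most $(j-1)\eta W_{I_2}$. If step 3 removes the result, we pass to the kept result responsible, which moves the output by at most $\eta W_I$. None of the replacements increases the cost, so the claim follows.

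The list $\mathrm{Search}([n],h_0)$ therefore contains a feasible profile whose output is within $d\eta W=\varepsilon W$ of the output of an optimal profile. We return the best feasible profile in the list.

By Lemma D.1, applied to the units in $I$, every list has at most $N$ entries. There are thus at most $m(N+1)^d=m^{O(d^3/\varepsilon^2)}$ calls to units. Each call is made on the activation of a stitched prefix, so it can be answered by running one stitched model. ∎
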